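# The Depth of Decision Forests on Random Assortments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decision forest model of Chen and Mišić describes a customer population as a mixture of binary decision trees. They proved that depth $O(\log M)$ suffices, with high probability, to fit all data on $M$ random assortments of $N$ products, provided that $N$ is at least of order $(\log M)^2$. We remove the restriction on $N$ and determine the depth up to an absolute additive constant: it is $\log_2M+O(1)$ for every $M\le 2^N$. If $\log\log M\ll\log N\ll\sqrt M$ and $M$ stays away from powers of two, the depth is exactly $\lceil\log_2M\rceil+1$. We also show that, whenever $M=o(2^N)$ stays away from powers of two, $M$ random binary vectors of length $N$ can be identified with exactly $\lceil\log_2M\rceil$ adaptive coordinate queries.

## 1. Introduction

A firm that has offered several assortments and recorded what customers bought needs a choice model that can reproduce these records. The decision forest model of Chen and Mišić (2022) can always do so, even when the records contradict random utility maximization. Each customer type checks whether certain products are on offer, following a binary tree, and then makes a choice. The depth of the trees limits the number of checks. A firm must set it before estimation, so it is useful to know how much depth the data can require.

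Theorem 3 of Chen and Mišić (2022) addresses this question for $M$ independent, uniformly random assortments of $N$ products. It states that depth $O(\log M)$ suffices with probability $1-O(M^2\,2^{-CN/\log_2M})$. The probability bound is informative only when $N$ is at least of order $(\log M)^2$, and no lower bound on the depth is given.

We strengthen that theorem in four ways. Throughout, $\log$ has base 2.

1. **A guarantee for all sizes.** There are absolute constants $C,c>0$ such that, for all $M$ and $N$, depth $\log M+C$ suffices with probability at least $1-2^{-cN}$. This includes the case in which a constant fraction of all $2^N$ assortments has been offered.

2. **Lower bounds.** For $M\le2^N$, depth $\log M-1-o(1)$ is necessary. We also show that our sharpest bound on the failure probability has an exponent of the right order.

3. **The exact depth.** In a range that includes every polynomial relation between $M$ and $N$, the required depth is $\lceil\log M\rceil+1$, unless $M$ is close to a power of two.

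4. **Optimal search.** We determine how many adaptive queries are needed to identify each of $M=o(2^N)$ random binary vectors, exactly for $M$ away from powers of two and within one query otherwise.

Section 2 reviews earlier work, Section 3 defines the model, and Section 4 states the results. Section 5 lists what remains open. The proofs are in the electronic companion.

## 2. Literature Review

### 2.1 Decision Forests

Chen and Mišić (2022) proved that depth $N+1$ represents every choice model. Chen, Gallego and Tang (2019) obtained universality independently, and studied estimation by random forests. Akchen and Mišić (2021) related the hardness of assortment optimization to the depth.

The closest result to ours is the logarithmic bound quoted above. Its most general form, in the e-companion of Chen and Mišić (2022), gives depth $\lceil\log_{2-\epsilon}(M/M_0)\rceil+M_0+1$, where $M_0$ must be at least of order $\epsilon^{-2}$. For every choice of these parameters, the excess over $\log M$ is at least of order $(\log M)^{2/3}$.

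### 2.2 Search with Random Questions

Rényi (1965) showed that about $2\log M$ random yes-or-no questions are needed to distinguish $M$ objects. Pittel and Rubin (1990) showed that the number falls to about $\log M+\sqrt{2\log M}$ if uninformative questions are discarded.

Ódor and Thiran (2021, Theorem 4.1) let the searcher choose adaptively among the rows of a square Bernoulli matrix. For unbiased entries, their result says that $(1+o(1))\log M$ queries are necessary and sufficient when $N=M$. They also treat biased entries, which we do not.

Both Chen and Mišić and Ódor and Thiran repeatedly choose a nearly even split, and our first step refines that idea. The extension to $M$ close to $2^N$ and the exact depth of the forest require different arguments.

### 2.3 Other Areas

Our induction on the dimension uses the generalized Hölder inequality of Finner (1992). The chain argument in Lemma 2 is a variant of the disjointness lemma of Erdős and Tetali (1990). Lemma 5 uses two standard devices from the theory of quasirandom graphs: counting by expansion into characters, and pigeonholing over scales.

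## 3. Decision Forest Customer Choice Model

### 3.1 Trees and Forests

Let $\mathcal N=\{1,\dots,N\}$ be the set of products, and let $0$ denote the no-purchase option. We identify an assortment $S\subseteq\mathcal N$ with its indicator vector in $\{0,1\}^N$.

A *purchase decision tree* is a rooted binary tree. Each split node carries a product, and sends $S$ left if that product belongs to $S$ and right otherwise. Each leaf carries the option chosen there. This option must be $0$ or a product at which the path to the leaf turned left.

Chen and Mišić also require that no product occur twice on a path. As they observe, this can be ignored in constructions: a repeated split has a known outcome and can be replaced by the corresponding subtree.

The *height* of a tree is the largest number of splits on a path. Its *depth* is its height plus one. A *decision forest model* is a probability distribution over purchase decision trees, and its depth is the largest depth in its support.

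### 3.2 Fitting Depth and Separating Height

A *data set* on a collection $\mathcal S$ of assortments assigns to each $S\in\mathcal S$ a probability distribution $\mathbf v_S$ on $S\cup\{0\}$. We study two quantities.

- $D(\mathcal S)$ is the least $d$ such that every data set on $\mathcal S$ is fitted exactly by a forest of depth at most $d$.
- $H(\mathcal S)$ is the least height of a tree that *separates* $\mathcal S$, meaning that it sends distinct assortments to distinct leaves.

A *selection* is a map $\pi$ on $\mathcal S$ with $\pi(S)\in S\cup\{0\}$. A tree *realizes* $\pi$ if it chooses $\pi(S)$ on every $S\in\mathcal S$.

**Lemma 1.** *We have $D(\mathcal S)\le d$ if and only if every selection is realized by a tree of depth at most $d$. Moreover, $D(\mathcal S)\le\min\{H(\mathcal S)+2,\ N+1\}$.*

## 4. Model Complexity Guarantees

From now on, $\mathcal S$ consists of $M$ independent uniform draws $S_1,\dots,S_M$ from $\{0,1\}^N$. We write $D=D(\mathcal S)$ and $H=H(\mathcal S)$.

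Asymptotic statements refer to sequences with $M\to\infty$ and $M\le2^N$, and "w.h.p." means with probability tending to one. We say that $M$ *stays away from powers of two* if the distance from $\log M$ to the nearest integer is bounded away from zero.

### 4.1 A Depth Guarantee for All Numbers of Products

A tree of height $h$ has at most $2^h$ leaves. Our first theorem says that a random collection can fill almost all of them, as soon as $N$ exceeds $h$ by a constant.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are constants $c>0$ and $r_0$ with the following property. If $h\ge1$ is an integer, $M\le(1-\varepsilon)2^h$ and $N\ge h+r_0$, then*
$$\mathbb P(D>h+2)\le\mathbb P(H>h)\le2^{-cN}.$$
*If in addition $N\le2^{h/5}$, then $\mathbb P(H>h)\le2^{-ch(N-h)}$.*

**Corollary 1.**

(a) *There are absolute constants $C,c>0$ such that $\mathbb P(D>\log M+C)\le2^{-cN}$ for all $M$ and $N$.*

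(b) *If $M=o(2^N)$, then w.h.p. $\log M-o(1)\le H\le\lceil\log M+o(1)\rceil$. If $M$ also stays away from powers of two, then w.h.p. $H=\lceil\log M\rceil$.*

For $N=10000$ and $M=2000$, Chen and Mišić obtain depth 33. Carried out with these numbers, the first step of our proof gives depth 13 with failure probability below $10^{-30}$ (Remark 1).

### 4.2 Lower Bounds

One tree may serve several assortments at the same leaf, so a lower bound on $H$ does not directly bound $D$. A count of selections does.

**Theorem 2.** *W.h.p.,*
$$D\ge\log M+1-\log\Big(1+\frac{\log\log M}{\log N}\Big)+\log\Big(1-\frac{M}{2^{N+1}}\Big)-o(1).$$
*In particular, $D\ge\log M-1-o(1)$. This improves to $\log M-o(1)$ if $M=o(2^N)$, and to $\log M+1-o(1)$ if $\log\log M=o(\log N)$.*

The next result shows that the exponent $h(N-h)$ in Theorem 1 has the right order, and that the depth $h+2$ cannot be lowered in general.

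**Proposition 1.**

(a) *If $h\ge7$, $N\ge h+2$ and $2^{h-2}\le M\le2^h$, then $\mathbb P(D>h+2)\ge2^{-(h+3)(N-h+4)}$.*

(b) *If $N\ge M2^{M+1}$, then w.h.p. $D\ge\lceil\log M\rceil+2$.*

### 4.3 The Exact Depth

The bound $D\le H+2$ spends a whole level on checking that the chosen product is available. In a wide range of parameters, these checks can also do most of the work of separating the assortments, and the extra level disappears.

**Theorem 3.** *Suppose that $N\ge(\log M)^6$ and $\log N=o(\sqrt M)$. For every fixed $\varepsilon\in(0,1)$ and integers $h$ with $M\le(1-\varepsilon)2^h$, w.h.p. $D\le h+1$.*

Together, these results give the following table. In the last three rows, $M$ stays away from powers of two.

| Range | Required depth, w.h.p. |
|---|---|
| $M\le2^N$ | $\log M-1-o(1)\le D\le\log M+C$ |
| $M=o(2^N)$ | $\lceil\log M\rceil\le D\le\lceil\log M\rceil+2$ |
| $\log\log M\ll\log N\ll\sqrt M$ | $D=\lceil\log M\rceil+1$ |
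| $N\ge M2^{M+1}$ | $D=\lceil\log M\rceil+2$ |

## 5. Conclusions

The depth needed to fit all data on $M\le 2^N$ uniformly random assortments is $\log M+O(1)$, whatever the number of products. We have not found its exact value outside the last two rows of the table; in particular, this is open when $N$ is polylogarithmic in $M$. Our results concern the existence of an exact fit under the uniform distribution. Other distributions of assortments remain to be studied.

---

# Electronic Companion: Proofs

Besides the Chernoff and Hoeffding bounds, we use two inequalities for functions of independent random variables.

- **Finner (1992).** Suppose that each of the events $E_1,\dots,E_k$ is determined by a specified subset of the variables, and that each variable belongs to at most $d$ of these subsets. Then $\mathbb P(\bigcap_iE_i)\le\prod_i\mathbb P(E_i)^{1/d}$.
- **McDiarmid (1989).** If changing the $i$th variable changes $W$ by at most $c_i$, then $\mathbb P(|W-\mathbb EW|>y)\le2\exp(-2y^2/\sum_ic_i^2)$.

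## EC.1 Proof of Lemma 1

A selection defines a data set of point masses. Every tree in the support of a forest that fits this data set realizes the selection.

Conversely, suppose that every selection is realized at depth at most $d$. Given a data set, draw the values $\pi(S)\sim\mathbf v_S$ independently and use a tree realizing $\pi$. The resulting forest fits the data. This is the product construction of Chen and Mišić.

To realize $\pi$, take a separating tree. At the leaf reached by $S$, choose $0$ if $\pi(S)=0$. Otherwise add one split on $\pi(S)$, choosing $\pi(S)$ on the left and $0$ on the right. Unused leaves choose $0$. The depth is at most $H(\mathcal S)+2$. Finally, a path without repeated products has at most $N$ splits, so $D(\mathcal S)\le N+1$. ∎

## EC.2 Proof of Theorem 1

### Proof Strategy

When $h$ is a small fraction of $N$, a union bound finds a nearly even split in every relevant subcube. A refinement of this argument gives a much smaller failure probability (Lemma 2).

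For larger $h$, we keep $r=N-h$ fixed and increase the dimension one step at a time (Lemma 3). A union bound over the location of an obstruction would cost a factor $2^k$ in dimension $k$, which is too much. We show that an obstruction almost always has a unique center, which its facets inherit. The factors counting locations then cancel in the recursion.

### Notation

A *subcube* is obtained by fixing some coordinates. Their number is its *codimension*, and the other coordinates are *free*. A *facet* of a subcube is obtained by fixing one more coordinate. We refer to draws by their indices in $[M]=\{1,\dots,M\}$.

### Main Proof

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there are $\kappa\in(0,1)$ and $c>0$ such that, if $1\le h\le\kappa N$ and $M\le(1-\varepsilon)2^h$, then $\mathbb P(H>h)\le2^{-cN}$. If also $N\le2^{h/5}$, then $\mathbb P(H>h)\le2^{-chN}$.*

*Proof.* **Capacities.** Let $\delta_i=0$ for $i\le i_0$ and $\delta_i=2^{-i/4}$ for $i>i_0$. Put
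$$m_i=2^i\prod_{j=1}^i(1+\delta_j)^{-1}.$$
Choose $i_0\ge6$ so large that $m_i\ge(1-\varepsilon/2)2^i$ for all $i$. The sequence is increasing, $m_0=1$, and $m_{i-1}=(1+\delta_i)m_i/2$.

Divide at most $m_i$ objects into two parts by independent fair bits, and consider the probability that a part has more than $m_{i-1}$ elements. For $i\le i_0$ it is at most $1-2^{-2^{i_0}}$, because an even division succeeds. For $i>i_0$, Hoeffding's inequality bounds it by
$$2e^{-\delta_i^2m_i/2}\le2\exp(-2^{i/2}/4).$$
Hence there is $\omega=\omega(\varepsilon)\in(0,1]$ such that it is at most $\exp(-\omega2^{i/2})$ for all $i\ge1$.

There are at most $(2e/\kappa)^{\kappa N}$ subcubes of codimension at most $\kappa N$. Choose $\kappa\le\omega/32$ so small that this number is at most $e^{\omega N/4}$.

A subcube has *level* $i$ if its codimension is $h-i$. Let $Q$ have level $i\ge1$, and let $B$ be a set of indices whose draws lie in $Q$. Call $B$ *stuck in $Q$* if $|B|\le m_i$ and no free coordinate of $Q$ divides $B$ into two parts of size at most $m_{i-1}$. A stuck set has at least two elements. Since $Q$ has at least $3N/4$ free coordinates,
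$$\mathbb P(B\text{ is stuck in }Q\mid\text{the draws of }B\text{ lie in }Q)\le\exp\big(-\tfrac34\omega2^{i/2}N\big).\tag{1}$$

Call $Q$ *blocked* if the set of all indices whose draws lie in $Q$ is stuck in $Q$. Conditioning on this set and taking a union bound gives, for $j\ge1$,
$$\mathbb P(\text{some subcube of level at least }j\text{ is blocked})\le\exp\big(-\tfrac12\omega2^{j/2}N\big).\tag{2}$$

If no subcube is blocked, start from the whole cube, which holds $M\le m_h$ draws. Each cell of level $i$ with at most $m_i$ draws can be split into two cells of level $i-1$ with at most $m_{i-1}$ draws each. At level $0$, every cell holds at most one draw. Thus (2) with $j=1$ proves the first assertion.

**Exceptional draws.** Now assume $N\le2^{h/5}$. Since $N\ge1/\kappa$, by decreasing $\kappa$ we may assume that $h$ and $N$ exceed any given constant. Put
$$i_1=\lceil2\log h\rceil,\qquad u=\lfloor h/2\rfloor,\qquad t=\lceil h/10\rceil.$$

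Let $\mathcal B$ be the family of index sets that are stuck in some subcube of level between $1$ and $i_1$. For a subcube of level $i$, the expected number of index sets whose draws lie in it is at most
$$\sum_s\binom Ms2^{-(h-i)s}\le\exp(2^i).$$
For $i\le i_1$ we have $2^{i/2}\le2h\le\omega N/4$. By (1), each subcube therefore contributes at most $e^{-\omega N/2}$ to $\mathbb E|\mathcal B|$, and $\mathbb E|\mathcal B|\le e^{-\omega N/4}$.

Let $\mathcal C$ be the family of index pairs whose draws are at Hamming distance less than $N/4$. Then $\mathbb E|\mathcal C|\le M^2e^{-N/8}\le e^{-N/16}$.

A *chain* is a sequence of sets, each of which shares at most one index with the union of its predecessors. The event $B\in\mathcal B$ depends only on the draws indexed by $B$, and it is unchanged when one vector is added to all of them modulo 2. So it depends only on their differences from any one of them. It follows that, for a fixed chain $B_1,\dots,B_t$, the events $B_j\in\mathcal B$ are independent. The probability that $\mathcal B$ contains a chain of length $t$ is thus at most $(\mathbb E|\mathcal B|)^t$. The same argument applies to $\mathcal C$.

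Outside an event of probability at most $2^{-chN}$, the following three statements hold.

1. No subcube of level greater than $i_1$ is blocked. This follows from (2).
2. Neither $\mathcal B$ nor $\mathcal C$ contains a chain of length $t$.
3. Every subcube of codimension $u$ holds at most $m_{h-u}$ draws. Indeed, the mean is at most $(1-\varepsilon)2^{h-u}$, so Chernoff's bound gives total failure probability at most $3^N\exp(-c_12^{h/2})\le3^N\exp(-c_1N^{5/2})$, with $c_1=c_1(\varepsilon)>0$.

**Construction of the tree.** Choose one representative index for each distinct assortment. Among members of $\mathcal B$ consisting of representatives, take a maximal chain, and let $X$ be its union. Define $Y$ in the same way from $\mathcal C$. Then $|X|\le(t-1)2^{i_1}\le h^3$ and $|Y|\le h/5$. By maximality, each member of $\mathcal B$ consisting of representatives has at least two indices in $X$. Likewise, each pair of representatives in $\mathcal C$ lies in $Y$.

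First separate $Y$, using height at most $|Y|$. Any two representatives in the same cell are now at distance at least $N/4$. Given $s\ge2$ of them, averaging shows that some coordinate separates at least $s(s-1)/8$ pairs. Both parts of this split have size at least $s/8$. We can therefore separate $X$ with at most $\lceil\log_{8/7}h^3\rceil$ further levels.

The height so far is at most $u$. Extend every branch to length exactly $u$ using free coordinates. Each cell now has level $h-u$, holds at most $m_{h-u}$ draws, and contains at most one index of $X$.

Statement 1 lets us descend to level $i_1$ while respecting the capacities. From there on, count only representatives. The representatives in a cell do not form a member of $\mathcal B$, since at most one of them lies in $X$. The descent thus continues to level $0$, and $H\le h$. ∎

For the next lemma, fix an integer $r\ge1$ and $p\in(0,1/2]$. Let $A$ contain each point of $\{0,1\}^k$ independently with probability $p$. A subcube $Q$ of dimension $j\ge r$ is *bad* if $H(A\cap Q)>j-r$. Let $P_j$ be the probability that a given $j$-dimensional subcube is bad. It does not depend on the ambient dimension.

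**Lemma 3.** *Suppose that $k_0\ge\max\{r,15\}$, $p\ge2^{-k_0}$ and $0<\theta\le1/16$. If $P_k\le p\theta^k$ for $k\in\{k_0,k_0+1\}$, then $P_k\le(2\theta)^k$ for all $k\ge k_0$.*

*Proof.* If a subcube of dimension greater than $r$ is bad, then for every free coordinate at least one of the two corresponding facets is bad. Otherwise we could split on that coordinate first.

Say that such a subcube is *centered at* one of its points $z$ if it is bad, all its facets containing $z$ are bad, and none of its other facets is bad. There is at most one center. Let $C_z$ be the event that $\{0,1\}^k$ is centered at $z$, and define
$$u_k=2^k\max_{b\in\{0,1\}}\mathbb P\big(C_z\mid\mathbf 1_A(z)=b\big).$$
By symmetry this does not depend on $z$. If an event $E$ is invariant under translations of the cube, then the events $E\cap C_z$ are disjoint and equally likely. Hence
$$\mathbb P\big(E\cap C_z\mid\mathbf 1_A(z)=b\big)\le2^{-k}\,\mathbb P(E)/p.\tag{3}$$
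In particular, $u_k\le P_k/p$.

Let $k\ge r+2$. Let $T$ be the event that some bad facet of $\{0,1\}^k$ is disjoint from a bad subcube of codimension one or two. Disjoint subcubes are independent, so
$$\mathbb P(T)\le kP_{k-1}^2+4k(k-1)P_{k-1}P_{k-2}.\tag{4}$$

Suppose that the cube is bad and $T$ does not occur. Each coordinate then has exactly one bad facet, so the cube has a center $z$. Write $F_i=\{x:x_i=z_i\}$.

We claim that each $F_i$ is also centered at $z$. For $j\ne i$, the subcube $F_i\cap\{x_j\ne z_j\}$ is disjoint from the bad facet $F_j$, so it is not bad. Since $F_i$ is bad, its other half $F_i\cap F_j$ is bad. This proves the claim.

Let $G_z$ be the event that all $k$ facets through $z$ are centered at $z$. Every point other than $z$ belongs to at most $k-1$ of these facets. Conditionally on $\mathbf 1_A(z)$, Finner's inequality gives
$$\mathbb P\big(G_z\mid\mathbf 1_A(z)=b\big)\le\big(2^{-(k-1)}u_{k-1}\big)^{k/(k-1)}=2^{-k}u_{k-1}^{k/(k-1)}.$$
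We have shown that $C_z\subseteq G_z\cup(T\cap C_z)$, and that the cube can be bad only on $T\cup\bigcup_zG_z$. Using (3) with $E=T$, we obtain
$$\max\{u_k,P_k\}\le u_{k-1}^{k/(k-1)}+\mathbb P(T)/p.\tag{5}$$

Put $\theta_{k_0+1}=\theta$ and $\theta_k=(1+2^{-k})\theta_{k-1}$ for larger $k$. Then $\theta_k\le2\theta\le1/8$. We show by induction on $k\ge k_0+1$ that
$$\max\{u_k,P_k\}\le\theta_k^k\qquad\text{and}\qquad P_{k-1}\le\theta_k^{k-1}.$$
For $k=k_0+1$, this follows from the hypothesis and $u_k\le P_k/p$. For larger $k$, the second inequality holds because $\theta_k\ge\theta_{k-1}$. For the first, write $y=\theta_{k-1}$. By (4) and (5),
$$\max\{u_k,P_k\}\le y^k\big(1+4k^2y^{k-3}/p\big)\le y^k\big(1+2048k^24^{-k}\big)\le y^k\big(1+k2^{-k}\big)\le\theta_k^k.$$
Here we used $1/p\le2^k$, and $2048k\le2^k$ for $k\ge15$. ∎

*Proof of Theorem 1.* Lemma 1 gives $\mathbb P(D>h+2)\le\mathbb P(H>h)$. Let $\kappa$ and $c_0$ be the constants of Lemma 2 for $\varepsilon/4$. If $h\le\kappa N$, that lemma gives both bounds on $\mathbb P(H>h)$. Suppose that $h>\kappa N$, and put $r=N-h\ge r_0$, where $r_0$ is sufficiently large in terms of $\varepsilon$.

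Replace $M$ by an independent Poisson number of draws with mean $(1-\varepsilon/2)2^h$. The set $A$ of drawn points then contains each point independently with probability
$$p=1-\exp\big(-(1-\varepsilon/2)2^{-r}\big)\in[2^{-r-2},2^{-r}].$$

Let $k_0=r+\lfloor\kappa r\rfloor-1$ and $\theta=2^{-c_0\kappa r/4}$. For $k\in\{k_0,k_0+1\}$, the integer $h'=k-r$ satisfies
$$\kappa r/2\le h'\le\kappa k,\qquad k\le2r\le2^{h'/5}.$$
The number of draws in a $k$-dimensional subcube is Poisson with mean $(1-\varepsilon/2)2^{h'}$. It exceeds $(1-\varepsilon/4)2^{h'}$ with probability at most $\exp(-c_22^{h'})$, where $c_2=c_2(\varepsilon)>0$. Conditionally on any smaller count, the second bound of Lemma 2 applies. Thus, for large $r$,
$$P_k\le\exp(-c_22^{h'})+2^{-c_0h'k}\le2\theta^{2k}\le p\theta^k.$$

The other hypotheses of Lemma 3 also hold for large $r$. Since $h>\kappa r$, we have $N\ge k_0$, and so $P_N\le(2\theta)^N$.

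The Poisson number of draws is at least $M$ with probability at least $1/2$, because $h>\kappa r_0$ is large. Adding draws cannot decrease $H$. For the original $M$ draws we conclude that
$$\mathbb P(H>h)\le2(2\theta)^N\le2^{-crN}.$$
This implies both bounds. ∎

**Remark 1.** Let $N=10000$ and $M=2000$. There are fewer than $3\cdot10^{36}$ subcubes of codimension at most 10. In each, a given free coordinate divides the draws as evenly as possible with probability at least $1/(2\sqrt{1000})>0.0158$. So all these subcubes admit such a division, except with probability at most $3\cdot10^{36}e^{-0.0158\cdot9990}<10^{-30}$. In that case $H\le11$ and $D\le13$.

## EC.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $M'$ be the number of distinct drawn assortments with at least $N/4$ products. Then
$$\mathbb EM'\ge(1-e^{-N/8})\,2^N\big(1-(1-2^{-N})^M\big)\ge(1-o(1))M(1-M2^{-N-1}).$$
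The events that different assortments are drawn are pairwise negatively correlated, so $\operatorname{Var}M'\le\mathbb EM'$. By Chebyshev's inequality, w.h.p.
$$M'\ge(1-o(1))M(1-M2^{-N-1}).\tag{6}$$

There are at least $(N/4)^{M'}$ selections. A tree of depth at most $d$ is equivalent to a complete tree of depth $d$, if we allow repeated products. Such a tree has $N$ possibilities at each split and at most $d$ at each leaf. So these trees realize at most $(Nd)^{2^{d-1}}$ selections. By Lemma 1,
$$2^{D-1}\log(ND)\ge M'\log(N/4).$$

If $D>\log M+1$, there is nothing to prove. Otherwise $\log(ND)\le\log N+\log\log M+o(1)$, and (6) gives the displayed bound of the theorem. The special cases follow from $\log\log M\le\log N$ and $M\le2^N$, noting that $\log\log M=o(\log N)$ implies $M=o(2^N)$. ∎

*Proof of Corollary 1.* For (a), take $\varepsilon=1/2$ and $h=\lceil\log M\rceil+1$. If $N\ge h+r_0$, apply Theorem 1. Otherwise $D\le N+1<h+r_0+1$.

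For (b), the lower bound follows from $H\ge\log M'$ and (6). For the upper bound, fix $\varepsilon$ and take $h=\lceil\log(M/(1-\varepsilon))\rceil$. Then $N-h\to\infty$, so $H\le h$ w.h.p. by Theorem 1. Now let $\varepsilon$ tend to zero sufficiently slowly. ∎

## EC.4 Proof of Proposition 1

(a) Suppose that the $t=h+3$ assortments $\emptyset,\{1\},\dots,\{h+2\}$ are all drawn. Consider a selection with $\pi(\{i\})=i$ for each $i\le h+2$. In a realizing tree, the path of $\emptyset$ must check every such $i$, since otherwise $\{i\}$ would follow that path and receive option $0$. Hence $D\ge h+3$.

Since $2t\le M\le2^{N-2}$, the probability that each of these assortments is drawn exactly once is
$$M(M-1)\cdots(M-t+1)\,2^{-Nt}(1-t2^{-N})^{M-t}\ge(M/2)^t2^{-Nt}e^{-t/2}\ge2^{-t(N-h+4)}.$$

(b) The number of products contained in all draws is binomial with mean at least $2M$. So w.h.p. the draws are distinct and there are $M$ distinct such products $q_1,\dots,q_M$. Put $\pi(S_a)=q_a$.

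A realizing tree of height $y$ sends the draws to distinct leaves, and the path of $S_a$ contains a split on $q_a$. Replace every split on one of $q_1,\dots,q_M$ by its left subtree. The draws still reach distinct leaves, each after at most $y-1$ splits. Therefore $M\le2^{y-1}$, and the depth $y+1$ is at least $\lceil\log M\rceil+2$. ∎

## EC.5 Proof of Theorem 3

### Proof Strategy

We fix a selection and show that most sets of $2^b$ draws, for a suitable constant $b$, can be served almost entirely by a tree of height $b$ (Lemma 5). We then split the sample nearly evenly, preserving this property, until the cells have bounded size. Inside such a cell every division is available, so we can form well-served groups and use the spare leaves for the remaining draws.

The randomness enters only through Lemma 4. This makes the argument valid for all selections at once.

### Notation

Assume the hypotheses of Theorem 3. Put $\sigma(a,q)=1$ if $q\in S_a$ and $\sigma(a,q)=-1$ otherwise. Let $\beta=(\log M)^{-9/4}$. For a selection $\pi$, write $\pi(a)=\pi(S_a)$. A tree *serves* a set of indices if it chooses $\pi(a)$ on $S_a$ for every $a$ in the set.

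### Main Proof

**Lemma 4.** *For every $\gamma>0$ there is $\eta>0$ such that, for every fixed $s$, the following hold w.h.p.*

(A) *For every nonempty set $B$ of at most $s$ indices, $\big|\frac1N\sum_q\prod_{a\in B}\sigma(a,q)\big|\le\beta$.*

(B) *For every nonempty set $R$ of at most $s$ products, $\big|\frac1M\sum_a\prod_{q\in R}\sigma(a,q)\big|\le M^{-1/8}$.*

(C) *For every $L\subseteq[M]$, every map $\pi:L\to\mathcal N$ whose fibers have size at most $\eta M$, all $f,g:L\to\{\pm1\}$, and $e\in\{0,1\}$,*
$$\Big|\sum_{a,a'\in L}f(a)g(a')\,\sigma(a,\pi(a'))\,\sigma(a',\pi(a))^e\Big|\le\gamma M^2.$$

*Proof.* By Hoeffding's inequality, (A) and (B) fail with probabilities at most $2(M+1)^se^{-N\beta^2/2}$ and $2(N+1)^se^{-M^{3/4}/2}$. Both tend to zero.

For (C) with $e=0$, apply the Cauchy–Schwarz inequality in $a$, and then (B) for pairs. The square of the sum is at most
$$M\sum_{a',a''\in L}\Big|\sum_{a\in[M]}\sigma(a,\pi(a'))\sigma(a,\pi(a''))\Big|\le M^4(\eta+M^{-1/8}).$$
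This suffices if $\eta\le\gamma^2/2$.

For $e=1$, let $\rho=\gamma/6$ and $n_0=\lceil4\rho^{-2}\ln(2N)\rceil$. Decrease $\eta$ so that $8\rho^{-2}\eta\ln(2\mathrm e/\eta)\le\rho$, where $\mathrm e$ is the base of the natural logarithm. Write $L_q=\pi^{-1}(q)$ and $n_q=|L_q|$. The sum equals $\sum_{q,q'}F_{qq'}G_{q'q}$, where
$$F_{qq'}=\sum_{a\in L_q}f(a)\sigma(a,q'),\qquad G_{q'q}=\sum_{a'\in L_{q'}}g(a')\sigma(a',q).$$

**Pairs with a large fiber.** Fix a set $B$ of $n\ge n_0$ indices and signs $f$ on it. Call $q'$ exceptional if $|\sum_{a\in B}f(a)\sigma(a,q')|>\rho n$. Different products are exceptional independently. So the probability that at least $K$ are exceptional is at most
$$(2N\mathrm e^{-\rho^2n/2})^K\le\mathrm e^{-\rho^2nK/4}.$$
There are at most $(2\mathrm eM/n)^n$ choices of $(B,f)$. Take $K=\lceil8\rho^{-2}\ln(2\mathrm eM/n)\rceil$ and sum over $n\ge n_0$. Except with probability at most $\sum_{n\ge n_0}(2\mathrm e)^{-n}=o(1)$, every $(B,f)$ has at most $8\rho^{-2}\ln(2\mathrm eM/n)$ exceptional products.

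Hence, for each $q$ with $n_0\le n_q\le\eta M$,
$$\sum_{q':\,n_{q'}\le n_q}|F_{qq'}G_{q'q}|\le\rho n_qM+8\rho^{-2}n_q^2\ln(2\mathrm eM/n_q)\le2\rho n_qM.$$
The last step uses that $x\ln(2\mathrm e/x)$ is increasing on $(0,1]$. Sum over $q$, and repeat with $F$ and $G$ exchanged. The pairs with $\max\{n_q,n_{q'}\}\ge n_0$ contribute at most $4\rho M^2$.

**Pairs of small fibers.** The remaining contribution $W$ is a sum of the original form, restricted to the union of the fibers of size less than $n_0$. Fix this union and the restrictions of $\pi,f,g$ to it. There are at most $(4N+1)^M$ choices.

Terms with $a\ne a'$ have mean zero, so $|\mathbb EW|\le M$. Changing one entry $\sigma(a,q)$ changes $W$ by at most $4n_q$, and only small fibers matter. The squares of these bounds sum to at most $16n_0M^2$. McDiarmid's inequality gives
$$\mathbb P(|W|>M+\rho M^2)\le2\exp\big(-\rho^2M^2/(8n_0)\big).$$
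Since $(\ln N)^2=o(M)$, the union bound over all choices tends to zero. The whole sum is therefore at most $5\rho M^2+M\le\gamma M^2$ in absolute value. ∎

By expansion into characters, (A) implies that every sign pattern on a set $B$ of at most $s$ indices occurs for at least a fraction $2^{-|B|}-\beta>0$ of the products. Thus any prescribed division of $B$ is carried out by some product. We call this *free splitting*. Likewise, (B) implies that any $t\le s$ products divide the sample into $2^t$ cells of relative size $2^{-t}+o(1)$.

Given a selection and $m=2^b$, define the *loss* $\phi(\mathbf a)\in[0,1]$ of a tuple $\mathbf a\in[M]^m$ as follows: $m(1-\phi(\mathbf a))$ is the largest size of a subset of $\{a_1,\dots,a_m\}$ served by a tree of height at most $b$. For nonempty $U\subseteq[M]$, let $\Phi(U)$ be the average of $\phi$ over $U^m$.

**Lemma 5.** *For every $\delta\in(0,1/10)$ there is $b_0$ such that, w.h.p., every selection has some $b\in\{1,\dots,b_0\}$ for which $\Phi([M])\le8\delta$.*

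*Proof.* **Packets.** Choose $j$ with $2^{-j}\le\delta$, and let $w=2^j-1$. Number the split nodes of a complete tree of height $j$ by $1,\dots,w$. Associate with node $v$ the leaf reached by going left at $v$ and right thereafter. These $w$ leaves are distinct.

A tuple $(a_1,\dots,a_w)$ with nonzero selected options is a *packet* if, for every $v$ and every split node $u\ne v$ on the path to the leaf of $v$,
$$\sigma(a_v,\pi(a_u))=\begin{cases}1&\text{if the path turns left at }u,\\-1&\text{otherwise.}\end{cases}$$
Place $\pi(a_v)$ at node $v$ and at its leaf, and place $0$ at the remaining leaf. Since $\pi(a_v)\in S_{a_v}$, this tree serves the packet.

The packet condition prescribes at most $w^2$ off-diagonal entries of a sign array. Consider a uniformly random $n\times n$ sign array, with $n\ge w$. Greedy selection gives at least $n^2/w^4$ sets of $w$ positions, any two of which share at most one position. These sets, each in increasing order, satisfy the condition independently. The probability that the array contains no packet is therefore at most
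$$\psi(n)=\exp(-2^{-w^2}n^2/w^4).$$

**Constants.** For each $t\ge1$, choose $b=b(t)\ge t+j$ so large that $m=2^b$ and $n=\lceil\delta m2^{-t}\rceil$ have the following properties.

- We have $n\ge w$, $w+n\le3\delta m2^{-t}$ and $2^m\psi(n)\le\delta/2$.
- If $m$ independent points fall into $2^t$ cells, each of probability at least $(1-\delta/2)2^{-t}$, then with probability at least $1-\delta$ every cell receives at least $(1-\delta)m2^{-t}$ points.

Let $\gamma(t)=\delta2^{-m-n^2-1}$, and let $\eta(t)$ be the corresponding constant of Lemma 4. Put $t_0=1$ and $t_{k+1}=\max\{t_k+1,\lceil1/\eta(t_k)\rceil\}$ for $0\le k<\lceil1/\delta\rceil$. Let $b_0$ be the largest $b(t_k)$ in this range. Assume the conclusions of Lemma 4 for these finitely many values $\gamma(t_k)$, and for $s=2^{b_0}$.

**Three kinds of indices.** Given $\pi$, rank the products in decreasing order of the number of indices that select them. For some $k<\lceil1/\delta\rceil$, at most $\delta M$ indices select products with rank in $(t_k,t_{k+1}]$. Call these indices *intermediate*.

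Put $t=t_k$, and use the corresponding $b,m,n,\gamma,\eta$. An index is *settled* if it selects $0$ or one of the top $t$ products. The remaining indices are *light*. Each product is selected by at most $M/t_{k+1}\le\eta M$ light indices, so (C) applies to the set of light indices.

**Light indices contain packets.** Draw $a_1,\dots,a_m$ independently and uniformly from $[M]$. Fix $n$ positions and an off-diagonal sign array $(y_{uv})$ on them. We claim that
$$\mathbb P\big(\text{all }n\text{ indices are light and }\sigma(a_u,\pi(a_v))=y_{uv}\text{ for all }u\ne v\big)\le2^{-n(n-1)}+\gamma.$$
To see this, expand $\prod_{u\ne v}\frac12\big(1+y_{uv}\sigma(a_u,\pi(a_v))\big)$. In a nonconstant term, choose a pair $(u,v)$ that occurs, and condition on all the other indices. The average over $a_u$ and $a_v$, restricted to light indices, is then $M^{-2}$ times a sum of the form in (C). This proves the claim.

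The probability that these $n$ indices are all light and contain no packet is thus at most $\psi(n)+2^{n^2}\gamma$. There are at most $2^m$ sets of positions. So, with probability at least $1-\delta$, every $n$ light entries of the tuple contain a packet.

With probability at least $1-2\delta-o(1)$, this property holds, the $m$ indices are distinct, and each of the $2^t$ cells defined by the top $t$ products contains at least $(1-\delta)m2^{-t}$ of them. Assume all three.

**The tree.** First check the top $t$ products. In each cell, divide the settled indices into groups of size $w$, and repeatedly remove packets from the light indices. Apart from intermediate indices, fewer than $w+n$ remain ungrouped.

By free splitting, the next $b-t-j$ levels send up to $2^{b-t-j}$ groups to distinct nodes. The last $j$ levels serve each of these groups. For a packet, use the tree described above. For a settled group, separate it by free splitting; its selected products have already been checked.

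If the cell contains $i$ intermediate indices, the number served there is at least
$$\min\big\{(1-\delta)m2^{-t}-i-w-n,\ w2^{b-t-j}\big\}\ge(1-4\delta)m2^{-t}-i.$$
The expected total number of intermediate indices in the tuple is at most $\delta m$. Hence $\Phi([M])\le4\delta+\delta+2\delta+o(1)\le8\delta$. ∎

*Proof of Theorem 3.* Choose $\delta\in(0,1/10)$ with $(1+21\delta)\exp(\delta)(1-\varepsilon)\le1$. Let $b_0$ be given by Lemma 5, and let $s\ge2^{b_0+1}$ be a sufficiently large constant depending on $b_0$ and $\delta$. Assume the conclusion of Lemma 5, and (A) for this $s$. Fix any selection, with its $b$ and $m=2^b$.

**A split that preserves the loss.** Let $U\subseteq[M]$ with $|U|>s$. For a product $q$ and a sign $\tau$, let $U_\tau=\{a\in U:\sigma(a,q)=\tau\}$. Define
$$\alpha(q)=\frac1{|U|}\sum_{a\in U}\sigma(a,q),\qquad Z_\tau(q)=\frac1{|U|^m}\sum_{\mathbf a\in U^m}\phi(\mathbf a)\prod_{i=1}^m\big(1+\tau\sigma(a_i,q)\big).$$
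Then $2|U_\tau|/|U|=1+\tau\alpha(q)$. If $U_\tau$ is nonempty, then also $Z_\tau(q)=(1+\tau\alpha(q))^m\Phi(U_\tau)$.

Expanding the squares and using (A) gives
$$\frac1N\sum_q\alpha(q)^2\le\beta+\frac1{|U|},\qquad\frac1N\sum_q\big(Z_\tau(q)-\Phi(U)\big)^2\le4^m\Big(\beta+\frac{2m^2}{|U|}\Big).$$
For the second inequality, a pair of tuples with $2m$ distinct entries contributes at most $4^m$ nonconstant characters, each with average at most $\beta$ in absolute value. The other pairs form a fraction at most $2m^2/|U|$, and each contributes at most $4^m$.

Some product $q$ makes the sum $\alpha(q)^2+\sum_\tau(Z_\tau(q)-\Phi(U))^2$ no larger than its average. Thus there is a constant $C_1=C_1(b_0)$ such that, for large $s$ and $M$, both parts of this split satisfy
$$\Big|\frac{2|U_\tau|}{|U|}-1\Big|\le\xi(U),\qquad\Phi(U_\tau)\le\Phi(U)+\xi(U),$$
where $\xi(U)=C_1(\sqrt\beta+|U|^{-1/2})\le1/2$.

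Starting from $[M]$, apply such splits until every cell has size at most $s$. At each step the size is multiplied by a factor between $1/4$ and $3/4$. Along any path, therefore,
$$\sum\xi(U)=O\big(C_1(\sqrt\beta\log M+s^{-1/2})\big)\le\delta$$
for large $s$ and $M$, because $\sqrt\beta\log M\to0$. A final cell $U$, reached after $i$ splits, satisfies
$$s/4\le|U|\le s,\qquad|U|\le\exp(\delta)M2^{-i},\qquad\Phi(U)\le9\delta.$$

**Serving a final cell.** For large $s$, a uniformly random $m$-element subset of $U$ has expected loss at most $10\delta$. By averaging over random partitions, we can choose $\lfloor|U|/m\rfloor$ disjoint such subsets with average loss at most $10\delta$. Each contains a group served by a tree of height at most $b$, and at most $10\delta|U|+m$ indices of $U$ lie outside these groups.

Divide the leftover indices into groups of size at most $m/2$. Each is served at height at most $b$: use $b-1$ levels of free splitting to separate it, and one level to check the selected products.

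For large $s$, the total number of groups is at most
$$(1+20\delta)\frac{|U|}m+3\le(1+21\delta)\frac{|U|}m\le(1+21\delta)\exp(\delta)(1-\varepsilon)2^{h-i-b}\le2^{h-i-b}.$$
In particular, $h-i-b\ge0$. Free splitting sends the groups to distinct nodes in $h-i-b$ levels, and at most $b$ further levels serve them.

The resulting tree realizes the selection and has height at most $h$. Since the selection was arbitrary, Lemma 1 gives $D\le h+1$. ∎
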